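# Trading Computation Against Stream Length in Mixtures of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batu, Guha and Kannan asked whether computation can be traded against observation length when Markov chains are inferred from their interleaved outputs. We consider $k$ equally weighted chains on disjoint sets of $m$ states, $n=km$ in all. The chains are doubly stochastic, with transition probabilities $O(1/m)$ and second singular value bounded away from 1. The state sets of the chains whose second singular value is also bounded away from 0 can be found from $\tilde O(nm/s)$ symbols in time $n^{O(s)}$, for $1\le s\le m$, and from $\tilde O(n\min(k,m))$ symbols in polynomial time. We construct mixtures on which these lengths are optimal, up to logarithms, in two restricted models: statistics of degree $s$ (below length $nk$), and polynomially many statistical queries. For a different family with two chains, the planted clique hypothesis implies that polynomial-time exact inference needs a stream longer than necessary by a factor of almost $\sqrt n$.

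## 1 Introduction

In this paper we ask how short a stream of interleaved Markov chains can be if the chains are to be told apart efficiently. Batu, Guha and Kannan [1] showed that chains on disjoint state sets can be inferred in polynomial time from a stream of polynomial length. They closed by asking what partial inference is possible from shorter streams, and whether computation can make up for length. The natural partial goal is to find the state sets, since these determine which chain produced each symbol.

Seroussi, Szpankowski and Weinberger [12] recover the state sets by penalized maximum likelihood. Their estimator searches over all partitions, and its guarantee is asymptotic. Sanders, Proutière and Yun [11] cluster the states of a single block Markov chain from a short trajectory. We know of no earlier computational lower bound for interleaved chains on disjoint state sets.

The closest results concern sparse principal component analysis. There, Berthet and Rigollet [2] derived a computational gap from planted clique. Ding, Kunisky, Wein and Bandeira [5] obtained a smooth trade-off, with a matching low-degree bound, by enumerating small supports (see also [8]). We follow their plan, but interleaving raises two difficulties.

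- An algorithm cannot assume that a chain has low rank, or that each of its states is correlated with some other state. We show that one correlated pair of sets exposes the whole chain, by extending the triple test of [1] to sets.
- A lower bound must handle transitions between positions that themselves depend on the hidden state set. We build a chain whose likelihood has an exact orthogonal expansion, with an index set that does not depend on the hidden set.

### 1.1 Our Model

We use the *simple mixture model* of [1]. Chains $M^{(1)},\dots,M^{(k)}$ have unknown, disjoint state sets $V_1,\dots,V_k$. At every step, chain $l$ is picked independently with probability $\alpha_l$, moves once, and writes its new state to the stream. A chain is *one-step mixing* if all its rows are equal.

Fix constants $C\ge2$ and $0<\epsilon\le 1/2$.

**Definition 1.** A mixture of $k\ge2$ chains on $n=km$ states is *regular* if, for every $l$:

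- $\alpha_l=1/k$ and $|V_l|=m$;
- $M^{(l)}$ is doubly stochastic with entries at most $C/m$;
- its second singular value $\rho_l$ is at most $1-\epsilon$.

Chain $l$ is *correlated* if $\rho_l\ge\epsilon$. To *separate* the mixture is to output a list of true state sets that includes those of all correlated chains.

Some correlation must be required, because states can be exchanged between uniform one-step mixing chains without changing the source. Our algorithms know $k,m,C,\epsilon$, and hidden constants may depend on $C$ and $\epsilon$.

We prove lower bounds in two restricted models. A *window* is a set of $k$ consecutive positions.

- A statistic has *degree* $D$ if it is a sum of functions, each depending arbitrarily on the symbols in $D$ windows. For $k\ge3$ this includes all polynomials of degree $D$ in the pair and triple frequencies used in [1]. Degree $D$ is a customary proxy for time $n^{\tilde\Theta(D)}$ [5, 9]. That correspondence is a heuristic, and no proof below uses it.
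- A *statistical query* with tolerance $\tau$ is a $[0,1]$-valued function of one window. If its stationary mean is $p$, the answer is any number within $\tau\sqrt p+\tau^2$ of $p$. As in [6], $\tau=\sqrt{k/N}$ represents the accuracy of the $N/k$ windows in a stream of length $N$.

### 1.2 Our Results

In Section 3 we show that computation does buy a shorter stream.

**Theorem 1.** *From any initial states, and with probability $1-O(1/n)$, a regular mixture can be separated*

*(a) from $O(nm\log^2 n/s)$ symbols in time $n^{O(s)}$, for every integer $1\le s\le m$;*

*(b) from $O(nk\log^5 n)$ symbols in polynomial time.*

Taking $s=m$ gives length $O(n\log^2n)$, although the chains have $nm$ transition probabilities. A stream of length $o(n)$ misses almost every state. For comparison, the bound of [1] for full inference is at least of order $n^3$ on regular mixtures.

In Section 4 we show how far this trade-off can be improved.

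**Theorem 2.** *Let $k\ge2$ and let $m$ be a multiple of 4. There is a family of stationary regular mixtures $\mathcal P_u$, each with one correlated chain and $k-1$ one-step mixing chains, with the following properties. Here $\mathcal P_0$ is the source of independent uniform symbols and $u$ is uniformly random.*

*(a) If $\kappa=\frac{24N}{nk}+\frac{96DN}{nm}\le\frac12$, then every statistic $F$ of degree $D$ on streams of length $N$ satisfies*
$$\big|\mathbb E_u\mathbb E_{\mathcal P_u}F-\mathbb E_{\mathcal P_0}F\big|\le\sqrt{2\kappa\,\mathrm{Var}_{\mathcal P_0}F}.$$

*(b) An algorithm that separates every $\mathcal P_u$ with probability $2/3$, using only statistical queries of tolerance $\tau$, makes at least $\frac13\,4^{\lfloor\min(n\tau^2,\,m\tau)/200\rfloor}$ queries.*

For $N=o(nk)$, part (a) shows that degree $\Omega(nm/N)$ is needed even to notice the correlated chain. Up to logarithms, this is the exponent of the running time in Theorem 1(a). By part (b), polynomially many queries require $N=\Omega(n\min(k,m)/\log^2n)$, which is the polynomial-time length of Theorem 1 up to logarithms. The gap is widest at $k=m=\sqrt n$, where the two lengths are about $n$ and $n^{3/2}$.

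In Section 5 we obtain a gap against all polynomial-time algorithms. It is conditional, and it uses mixtures that are not regular. *Exact inference* means returning a simple mixture on disjoint state sets that generates the same distribution as the source.

**Theorem 3.** *Fix $0<\eta<1/4$. There is a family of simple mixtures of two ergodic chains on disjoint state sets, with $2n$ states in all, weights bounded below by a constant, and polynomial cover times and denominators, for which exact inference with probability $2/3$*

*(a) is possible from $O(n^{3/2+\eta}\log n)$ symbols;*

*(b) is possible in polynomial time from $O(n^2\log n)$ symbols;*

*(c) is impossible in polynomial time from $n^{2-\eta}$ symbols, assuming the planted clique hypothesis.*

## 2 Preliminaries and Notation

The *planted clique hypothesis* is the following statement, for each fixed $0<\eta<1/2$. Plant a clique on $2\lceil n^{1/2-\eta}\rceil$ random vertices of $G(2n,1/2)$. Then no randomized polynomial-time algorithm finds a clique of that size with probability $1/2$ for all large $n$.

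For a regular mixture, let $V(i)$ be the state set containing $i$. Put $\Delta_{ij}=mM^{(l)}_{ij}-1$ if $i,j\in V_l$, and $\Delta_{ij}=0$ for states of different chains. Thus $|\Delta_{ij}|\le C$. Define
$$K(i,j)=1+\Delta_{ij},\qquad K(i,p,j)=K(i,p)K(p,j)+\Delta_{ij}\mathbf 1[p\notin V(i)].$$
Checking the ways in which three states can share chains shows that $K(i,j)/n^2$ and $K(i,p,j)/n^3$ are the stationary probabilities of the patterns $\langle ij\rangle$ and $\langle ipj\rangle$.

When an argument of $\Delta$ or $K$ is a set, we average over that set. Averaging the definition gives the following version of the triple test.

**Proposition 1.** *For nonempty sets $A,B$ and any state $p$,*
$$W(p):=K(A,B)-1-K(A,p,B)+K(A,p)K(p,B)=\frac1{|A||B|}\sum_{i\in A\cap V(p)}\ \sum_{j\in B\cap V(p)}\Delta_{ij}.$$
*In particular, $W$ is constant on every state set.*

Norms are Euclidean for vectors and spectral for matrices. We use the constants
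$$\gamma=\frac{\epsilon^3}{4C^2},\qquad\theta=\frac{\gamma^2}{2^{10}C^2},\qquad\delta=\theta^2,\qquad\beta=\frac{\delta}{15C^4},$$
and $c$ denotes a sufficiently large constant.

**Lemma 1.** *A correlated chain has sets $A^*,B^*\subseteq V_l$ with $\sum_{A^*\times B^*}\Delta_{ij}\ge\gamma m^2$.*

*Proof.* The block of $\Delta$ on $V_l$ has norm $\rho_lm$, and its rows and columns have norm at most $C\sqrt m$. Its top unit singular vectors therefore have entries of absolute value at most $C/(\rho_l\sqrt m)$. Rescaling them gives $x,y\in[-1,1]^m$ with $x^T\Delta y\ge\epsilon^3m^2/C^2$. By bilinearity we may take $x=2\cdot\mathbf 1_{A^*}-\mathbf 1$ and $y=2\cdot\mathbf 1_{B^*}-\mathbf 1$. Rows and columns sum to zero, so $x^T\Delta y=4\sum_{A^*\times B^*}\Delta_{ij}$. ∎

Fix such sets for each correlated chain, and let $f=\Delta(A^*,\cdot)$, a row vector supported on $V_l$. Then $|A^*|\ge\gamma m/C$. Also $\sum_{B^*}f\ge\gamma m$, so at least $\gamma m/(2C)$ states have $f(j)\ge\gamma/2$.

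**Definition 2.** A vector $g\in\mathbb R^n$ is a *hint* for the chain if $|g(j)-f(j)|\le\gamma/8$ for all but at most $\theta m$ states $j$.

By Chebyshev's inequality, $g$ is a hint whenever $\|g-f\|\le4C\theta\sqrt m$.

## 3 Separating Regular Mixtures

The algorithm has two stages. The first produces a list of vectors that contains a hint for every correlated chain. The second turns hints into state sets and is not misled by the rest of the list. We describe the estimates first, then the second stage, and then the first.

### 3.1 Estimating Frequencies

A *sample* consists of three consecutive *segments* of the stream, with independent Poisson lengths of mean $\beta k$. Equivalently, each chain moves at the points of its own rate-one Poisson process, and the segments are time intervals of length $\beta$.

Before each sample we skip $t=\lceil6k\ln n/\epsilon\rceil$ symbols. A chain that has moved $j$ times is within $\sqrt m(1-\epsilon)^j$ of uniform in total variation. Hence, whatever the past, the joint state after the skip is within $k\sqrt m(1-\epsilon/k)^t\le n^{-5}$ of stationary.

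We take $\tilde O(n^2)$ samples, so we may treat them as independent and stationary at a cost of $O(1/n)$ in probability. Within a sample, different chains are then independent. A *batch* of $R$ samples uses $O(Rk\log n)$ symbols, except with probability $n^{-2}$.

Every symbol has conditional probability at most $C/n$ given the past. Together with the Poisson factorial moments, this gives:

(F) The expected number of $j$-tuples of distinct positions that lie in prescribed segments and show prescribed symbols is at most $(C\beta/m)^j$.

Let $r\in\{2,3\}$, let $A_1,\dots,A_r$ be nonempty sets of size at most $2m$, and put $\mu=\prod_a(\beta|A_a|/m)$. Consider the fraction of samples in a batch in which segment $a$ contains a symbol of $A_a$ for every $a\le r$. Let $\hat T(A_1,\dots,A_r)$ be this fraction divided by $\mu$. Let $\hat W$ be the expression defining $W$, with $\hat T$ in place of $K$.

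**Lemma 2.** *For fixed sets, $|\mathbb E\hat T-K|\le\delta$ and $\Pr[|\hat T-K|>2\delta]\le2e^{-\Omega(\mu R)}$.*

*Proof.* Fix states $i_1,\dots,i_r$, and count the tuples of positions, one in each of the first $r$ segments, that show them. By the Mecke formula for Poisson processes, the mean count is $\beta^r$ times the probability that extra moves of the corresponding chains, inserted at uniform times in these segments, output $i_1,\dots,i_r$.

With probability at least $1-9\beta$, these chains make no other move in the sample, and then the output probability is $K/m^r$. It always lies in $[0,C^2/m^r]$. So the mean count is
$$(\beta/m)^r\,\big(K(i_1,\dots,i_r)\pm9C^2\beta\big).\tag{1}$$

Sum the counts over $A_1\times\dots\times A_r$ to get $H$. The excess $H-\mathbf 1[H>0]$ is at most the number of ways to choose a counted tuple together with one further position, in some segment $a$, showing a symbol of $A_a$. By (F), its mean is at most $6C^4\beta\mu$. The bias of $\hat T$ is thus at most $15C^4\beta=\delta$. Chernoff's bound gives the second claim. ∎

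If the four estimates in $\hat W(p)$ have error at most $2\delta$, then $|\hat W(p)-W(p)|\le10C\delta\le\theta/10$. Call $p$ *good* for $(A,B)$ if $|\hat W(p)-W(p)|\le\theta/10$, and *bad* otherwise. Call a set *large* if its size is in $[\theta m,2m]$.

**Lemma 3.** *Let $R\ge cm\log n$. For a fixed pair of large sets, all states are good with probability $1-O(n^{-3})$. With probability $1-O(1/n)$, every pair of large sets has fewer than $m/4$ bad states.*

*Proof.* The first claim follows from Lemma 2, as $\mu\ge\beta^3\theta^2/m$.

There are $n^{O(m)}$ pairs of large sets. For $\hat T(A,B)$ we have $\mu=\Omega(1)$, so all these estimates have error at most $2\delta$ with the required probability.

Suppose that a pair has at least $m/4$ bad states. Then there is a set $P$ of $\lceil m/24\rceil$ states on which one of $\hat T(A,p)$, $\hat T(p,B)$, $\hat T(A,p,B)$ deviates from its mean by more than $\delta$, always in the same direction. The underlying counts, summed over $P$, deviate by $\Omega(R)$.

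One sample contributes at most the number of symbols of $P$ in one segment, which is dominated by a Poisson variable of mean $C\beta$. By Bernstein's inequality the deviation has probability $e^{-\Omega(R)}$. A union bound over the $n^{O(m)}$ choices of $A,B,P$ finishes the proof. ∎

### 3.2 From Hints to State Sets

The next subroutine takes a list $\mathcal G$ of vectors. It uses three fresh batches of $\lceil cm\log n\rceil$ samples each.

```
Extend_Hints(G)
Phase 1 (first batch). For each g in G:
    B ← { j : g(j) ≥ γ/4 };           discard g unless B is large
    A ← { i : T̂(i,B) ≥ 1 + γ/64 };    discard g unless A is large
Phase 2 (second batch). For each remaining pair (A,B):
    U ← { p : Ŵ(p) ≥ 3θ/4 }
    Keep the pair if |U| = m and Ŵ(p) ≤ θ/4 for all p outside U
  Select a maximal family of kept pairs whose sets U
    pairwise share at most m/2 states
Phase 3 (third batch). For each selected pair:
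    Output { p : Ŵ(p) ≥ θ/2 }
```

**Lemma 4 (Soundness).** *With probability $1-O(1/n)$, each kept pair has $|U\triangle V_l|<m/4$ for some $l$, and the output consists of exactly these sets $V_l$.*

*Proof.* Apply the second part of Lemma 3 to the second batch, and consider a kept pair. Every chain has a good state. The good states of one chain have estimates within $\theta/5$ of each other, so they lie all inside $U$ or all outside it.

Thus $U$ differs in fewer than $m/4$ states from a union of state sets. Since $|U|=m$, this union is a single $V_l$. The good states also show that $W\ge0.65\,\theta$ on $V_l$ and $W\le0.35\,\theta$ elsewhere.

Two kept sets share more than $m/2$ states exactly when they belong to the same chain. So one pair is selected for each chain that is represented. These at most $k$ pairs are independent of the third batch, in which all states are therefore good for them. Phase 3 then returns each $V_l$ exactly. ∎

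**Lemma 5 (Completeness).** *If $\mathcal G$ contains a hint for chain $l$, then with probability $1-O(n^{-3})$ some kept pair has $U=V_l$.*

*Proof.* Fix the hint. Apart from at most $\theta m$ exceptional states, $B$ contains every state with $f\ge\gamma/2$ and only states with $f\ge\gamma/8$. Hence $|B|\ge\gamma m/(4C)$ and $|B\setminus V_l|\le\theta m$. So $B$ is large, and $C\theta m/|B|\le\gamma/256$. It follows that
$$\Delta(A^*,B)\ge\frac\gamma8-\frac{2C\theta m}{|B|}\ge\frac\gamma{16},\qquad|\Delta(i,B)|\le\frac\gamma{256}\quad\text{for }i\notin V_l.$$
By the first inequality, at least a $\gamma/(32C)$ fraction of $A^*$ has $\Delta(i,B)\ge\gamma/32$.

By Lemma 2, all $\hat T(i,B)$ have error at most $2\delta\le\gamma/256$ with the required probability. Then $A\subseteq V_l$, the set $A$ is large, and $\Delta(A,B)\ge\gamma/128\ge\theta$. By Proposition 1, $W\ge\theta$ on $V_l$ and $W=0$ elsewhere. The first part of Lemma 3 shows that the pair is kept with $U=V_l$. ∎

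### 3.3 Finding Hints

Let $s_0=\lceil\theta^{-2}\rceil$ and $s'\ge s_0$. Choose a random subset $A_0\subseteq A^*$ of size $\min(s',|A^*|)$, as in the sampling method of [7]. The vector $f_0=\Delta(A_0,\cdot)$ has mean $f$, is supported on $V_l$, and has variance at most $C^2/s'$ in each coordinate. So some such *seed* $A_0$ satisfies
$$\|f_0-f\|\le C\theta\sqrt m.\tag{2}$$

*Proof of Theorem 1(a).* Let $s'=\max(s,s_0)$ and take a batch of $\lceil cm^2\log n/s\rceil$ samples. For every nonempty set $A_0$ of at most $\min(s',m)$ states, put the vector $g(j)=\hat T(A_0,j)-1$ in $\mathcal G$.

The seed of a correlated chain has size at least $\gamma s/C$, so $\mu=\Omega(s/m^2)$. By Lemma 2, its vector is within $2\delta\le\gamma/16$ of $f_0$ in every coordinate, with probability $1-O(n^{-3})$. By (2), $f_0$ is within $\gamma/16$ of $f$ outside at most $\theta m/4$ coordinates. So $g$ is a hint, and Lemmas 4 and 5 apply. The list has size $n^{O(s)}$, and the stream has length $O(km^2\log^2n/s)$. ∎

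For part (b) we use seeds of constant size and remove the noise by a projection, as in [10]. We need the following bound [13, Theorem I]. For independent, centered $n\times n$ random matrices $S_t$,
$$\Big(\mathbb E\big\|\textstyle\sum_tS_t\big\|^2\Big)^{1/2}=O\Big(\sqrt{v\log n}+\log n\,\big(\mathbb E\max_t\|S_t\|^2\big)^{1/2}\Big),\tag{3}$$
where $v=\max\big(\|\sum_t\mathbb ES_tS_t^T\|,\|\sum_t\mathbb ES_t^TS_t\|\big)$.

*Proof of Theorem 1(b).* Let $X_i$ and $Y_i$ count state $i$ in the first and second segments of a sample, each minus its mean $\beta/m$. Let $\hat\Delta$ be the average of $(m/\beta)^2XY^T$ over a batch of $R=\lceil cn\log^3n\rceil$ samples.

By independence of the chains, $\Delta'=\mathbb E\hat\Delta$ is block diagonal. By (1), its entries are within $\delta$ of those of $\Delta$. Hence $\|\Delta'-\Delta\|\le\delta m$.

For every $i$ we have
$$\|\mathbb E[X_i^2\,YY^T]\|=O(m^{-2}),\qquad\|\mathbb E[Y_i^2\,XX^T]\|=O(m^{-2}).\tag{4}$$
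Indeed, if $j$ and $j'$ are in different chains, one of them is outside $V(i)$, and entry $(j,j')$ vanishes by independence. By (F), the diagonal entries are $O(m^{-2})$ and the remaining entries are $O(m^{-3})$.

Apply (3) to the summands $S_t=(m/\beta)^2XY^T-\Delta'$. Summing (4) over $i$ gives $v=O(Rnm^2)$. Let $H$ be one plus the largest number of moves of one chain in one segment of the batch. Then $\|S_t\|=O(m^2kH^2)$ and $\mathbb EH^4=O(\log^4n)$. Therefore
$$\big(\mathbb E\|\hat\Delta-\Delta'\|^2\big)^{1/2}=O\big(m\sqrt{n\log n/R}+nm\log^3n/R\big)\le\delta m/4.$$
So $\|\hat\Delta-\Delta\|\le2\delta m$ with probability at least $15/16$. Assume this event.

Let $\Pi$ project onto the right singular vectors of $\hat\Delta$ with singular value at least $4\delta m$. By Weyl's inequality, its rank is at most $\sum_{ij}\Delta_{ij}^2/(2\delta m)^2=O(k)$. Also $\|\Delta(I-\Pi)\|\le6\delta m$, so
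$$\|f-f\Pi\|\le6\delta m/\sqrt{|A^*|}\le C\theta\sqrt m.$$

Compute an independent copy $\hat\Delta_2$ from a new batch. For every nonempty $A_0$ of size at most $s_0$, put $g=\hat\Delta_2(A_0,\cdot)\Pi$ in $\mathcal G$. Conditionally on $\Pi$, (4) and the rank bound give
$$\mathbb E\|g-\Delta'(A_0,\cdot)\Pi\|^2=O(km^2/R)\le\delta^2m/16.$$
For the seed of a correlated chain, $\|\Delta'(A_0,\cdot)-f_0\|\le\delta\sqrt m$. Combining these bounds with (2), with probability at least $7/8$ we have
$$\|g-f\|\le(2\delta+2C\theta)\sqrt m\le4C\theta\sqrt m,$$
and $g$ is a hint.

After $O(\log n)$ independent repetitions, the list contains a hint for every correlated chain with probability $1-O(1/n)$. It has polynomial size and uses $O(nk\log^5n)$ symbols. Lemmas 4 and 5 complete the proof. ∎

## 4 A Matching Lower Bound

### 4.1 The Construction

Put $a=m/4$, $\Lambda=2k-1$ and $h=a\Lambda$. The alphabet consists of a set $Z$ of $2a$ *reset* symbols and the $2h$ *signed* symbols $(v,\sigma)\in[h]\times\{\pm1\}$. This makes $n$ symbols in all.

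The index $u$ ranges over the vectors in $\{0,\pm1\}^h$ with exactly $a$ nonzero entries. Define $\phi_u(v,\sigma)=\sigma u_v$, and let $\phi_u=0$ on $Z$. The correlated chain of $\mathcal P_u$ is
$$V_u=Z\cup\{i:\phi_u(i)\ne0\},\qquad M_{ij}=\frac{1+\phi_u(i)\phi_u(j)}m\quad(i,j\in V_u).$$
It has $m$ states, is doubly stochastic with entries at most $2/m$, and has second singular value $1/2$. The other states are divided arbitrarily into $k-1$ uniform one-step mixing chains of $m$ states each. So $\mathcal P_u$ is regular.

A *session* is a maximal run of positions without a reset symbol. The correlated chain keeps the value of $\phi_u$ fixed during a session and forgets it at each reset. Call a set of positions $U=\{t_1<\dots<t_{2j}\}$ *admissible* if none of the intervals $[t_{2i-1},t_{2i}]$ contains a reset symbol. Equivalently, $U$ avoids the resets and meets every session in an even number of positions. This notion does not involve $u$.

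**Lemma 6.** *The likelihood ratio of $\mathcal P_u$ to $\mathcal P_0$ on a stream $x_1\cdots x_N$ is*
$$L_u=\sum_{U\text{ admissible}}\ \prod_{t\in U}\phi_u(x_t).$$

*Proof.* The ratio is the product of $1+\phi_u(x_t)\phi_u(x_{t'})$ over successive visits $t<t'$ to $V_u$. Factors that involve a reset equal 1, so the product splits over sessions.

A session with $j\ge1$ visits contributes $2^{j-1}$ if their values of $\phi_u$ agree, and 0 otherwise. A session with no visits contributes 1. In all cases the contribution is
$$\tfrac12\prod_t(1+\phi_u(x_t))+\tfrac12\prod_t(1-\phi_u(x_t)),$$
where $t$ runs over the entire session. Expanding leaves exactly the even subsets. ∎

Let $L_u^D$ be the part of this sum over sets that can be covered by $D$ windows. For independent indices $u,u'$, let $z=\langle u,u'\rangle/h$, so that $|z|\le1/\Lambda$. We write $\mathbb E_0$ for expectation under $\mathcal P_0$.

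**Lemma 7.** *If $F$ has degree $D$, then $\mathbb E_{\mathcal P_u}F=\mathbb E_0[FL_u^D]$. Moreover,*
$$0\le\mathbb E_0\big[(L^D_u-1)(L^D_{u'}-1)\big]\le\sum_{d=1}^D\frac{(3N\Lambda z^2)^d}{d!}.$$

*Proof.* Condition on the positions and values of the resets. Under $\mathcal P_0$ the other symbols are independent uniform signed symbols. On each of them $\phi_u$ has mean 0, and $\phi_u\phi_{u'}$ has mean $z$.

The term of a set $U$ is thus orthogonal to every function that ignores some position of $U$. This proves the first claim. It also shows that the expectation in the second claim equals
$$\sum_U\Pr[U\text{ admissible}]\,z^{|U|},$$
summed over the nonempty even sets covered by $D$ windows. Here $\Pr[U\text{ admissible}]=\prod_i(1-\frac1{2k})^{t_{2i}-t_{2i-1}+1}$.

Cut $U$ between $t_{2i}$ and $t_{2i+1}$ whenever these differ by at least $k$. No window meets two of the resulting pieces, so there are $d\le D$ pieces. Their first positions can be chosen in at most $N^d/d!$ ways.

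Consider a piece with $j$ pairs and a given first position. Summing over the gap inside a pair gives at most $\sum_{t\ge1}(1-\frac1{2k})^t=\Lambda$. Each of the $j-1$ gaps between pairs has fewer than $k$ values. Since $k\Lambda z^2\le k/\Lambda\le2/3$, the piece contributes at most
$$\sum_{j\ge1}\Lambda^jk^{j-1}z^{2j}\le3\Lambda z^2.\qquad∎$$

What remains is an overlap computation of the kind used for sparse principal components [5].

**Lemma 8.** *For every $d\ge1$, $\ \mathbb E(\Lambda z^2)^d\le d!\,\big(\frac8{nk}+\frac{32d}{nm}\big)^d$.*

*Proof.* Let $I$ be the size of the intersection of the supports of $u$ and $u'$. Given $I$, the product $\langle u,u'\rangle$ is a sum of $I$ independent signs, so its $2d$-th moment is at most $2^dd!\,I^d$.

The $j$-th factorial moment of $I$ is at most $\lambda^j$, where $\lambda=a^2/h$. Hence $\mathbb EI^d$ is at most the $d$-th moment of a Poisson variable of mean $\lambda$, which is at most $(\lambda+d)^d$. Finally, since $\Lambda\ge k$,
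$$\frac{2\Lambda(\lambda+d)}{h^2}=\frac2{a\Lambda^2}+\frac{2d}{a^2\Lambda}\le\frac8{nk}+\frac{32d}{nm}.\qquad∎$$

### 4.2 Low-Degree Statistics and Statistical Queries

*Proof of Theorem 2(a).* Let $\bar L=\mathbb E_uL_u^D$. By Lemma 7, the difference of means is $\mathbb E_0[(F-\mathbb E_0F)(\bar L-1)]$. By Lemmas 7 and 8,
$$\mathbb E_0(\bar L-1)^2\le\sum_{d=1}^D\kappa^d\le2\kappa.$$
The Cauchy–Schwarz inequality gives the claim. ∎

*Remark.* Separation is at least as hard as this testing problem, up to $O(n\log n)$ further symbols. Two states $(v,1),(v,-1)$ of $V_u$ never share a session under $\mathcal P_u$. Under $\mathcal P_0$, a proposed set $V_u$ fails this check within $O(n\log n)$ symbols with high probability.

For part (b) we pass from moments to queries as in [3].

*Proof of Theorem 2(b).* Work on a single window. Lemma 7 with $N=k$ and $D=1$ gives
$$0\le\chi:=\mathbb E_0[(L_u-1)(L_{u'}-1)]\le3k\Lambda z^2.$$
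Let a query $\psi$ have mean $p_0$ under $\mathcal P_0$ and mean $p_u=p_0+e_u$ under $\mathcal P_u$. Then $e_u=\mathbb E_0[\psi(L_u-1)]$ and $\mathbb E_0\psi^2\le p_0$. Cauchy–Schwarz on $2j$ independent windows, followed by Lemma 8, gives
$$\mathbb E_ue_u^{2j}=\big\langle\psi^{\otimes2j},\ \mathbb E_u(L_u-1)^{\otimes2j}\big\rangle\le p_0^j\sqrt{\mathbb E\chi^{2j}}\le p_0^j\Big(\frac{48j}n+\frac{384j^2}{m^2}\Big)^j.$$

Take $j=\lfloor\min(n\tau^2,m\tau)/200\rfloor$. The last bracket is at most $\tau^2/4$, so $\Pr_u[|e_u|>\tau\sqrt{p_0}]\le4^{-j}$. Outside this event, $e_u^2\le\tau^2(p_u+|e_u|)$. Hence $|e_u|\le\tau\sqrt{p_u}+\tau^2$, and $p_0$ is a legal answer for $\mathcal P_u$.

Run an algorithm that makes $q$ queries, and answer each with its mean under $\mathcal P_0$. All answers are legal with probability at least $1-q4^{-j}$. The output is independent of $u$, and a correct output has exactly one set containing $Z$, namely $V_u$. So it is correct with probability at most $1/\binom ha\le1/3$. Success probability $2/3$ therefore requires $q4^{-j}\ge1/3$. ∎

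## 5 A Negative Result for Two Chains

We now prove Theorem 3, with notation local to this section. The alphabet is $X\cup Y$ with $|X|=|Y|=n$. Let
$$m=\lceil n^{1/2-\eta}\rceil,\qquad J=3\lceil3/\eta\rceil,\qquad b=\frac1{4J}.$$

A source is specified by sets $S\subset X$ and $G\subset Y$ of size $m$. A *block* is a word $x_1\cdots x_ry$ with $r\ge0$, $x_i\in X$ and $y\in Y$. It is *forbidden* if $y\in G$ and some $x_i\in S$. The source $\mathcal Q_{S,G}$ writes independent blocks. It never writes a forbidden block, and it gives every other block probability proportional to $(b/n)^r$.

**Lemma 9.** *For large $n$, $\mathcal Q_{S,G}$ is a simple mixture of two chains with the properties stated in Theorem 3.*

*Proof.* The second chain is uniform and one-step mixing on $X\setminus S$, with weight $\alpha_2=b(n-m)/n$. The first has state set $S\cup Y$ and weight $\alpha_1=1-\alpha_2$, and it starts in $Y$. Define $a$ and $a'$ by
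$$a=\frac{bm}{n\alpha_1},\qquad\frac{a'}{1-a'}=\frac{n-m}n\cdot\frac a{1-a}.$$
From $S$, the first chain moves to a uniform state of $S$ with probability $a$, and otherwise to a uniform state of $Y\setminus G$. From $Y$, it moves to a uniform state of $S$ with probability $a'$, and otherwise to a uniform state of $Y$.

The blocks are independent, because all rows indexed by $Y$ agree. Forbidden blocks cannot occur. A block with no symbol of $S$, and an allowed block with such a symbol, have respective probabilities
$$\Big(\frac bn\Big)^r\frac{\alpha_1(1-a')}n\qquad\text{and}\qquad\Big(\frac bn\Big)^r\frac{a'}a\cdot\frac{\alpha_1(1-a)}{n-m}.$$
These are equal by the choice of $a'$.

Both weights are at least $b/2$, and all denominators are polynomial in $n$. Within each chain, every two-step transition has probability $\Omega(1/n)$. This gives ergodicity and polynomial cover times. ∎

*Proof of Theorem 3(a) and (b).* It suffices to find $S$ and $G$. A block equals a given allowed word $xy$ with probability at least $b/(2n^2)$. With high probability, $B$ blocks occupy $O(B)$ symbols. After $O(n^2\log n)$ blocks, every allowed word $xy$ has appeared with high probability, which proves (b).

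For (a), take $B=\lceil cn^2\log n/m\rceil$ blocks and search for an $m\times m$ rectangle $S'\times G'$ none of whose pairs has appeared as a block. Suppose that $\max(|S'\setminus S|,|G'\setminus G|)=i\ge1$. There are at most $(n+1)^{4i}$ such rectangles. Each contains at least $im$ allowed pairs, so it survives with probability at most $\exp(-bBim/(2n^2))$. Summing over $i$ shows that only $S\times G$ survives, with high probability. ∎

*Proof of Theorem 3(c).* Suppose that a polynomial-time algorithm infers every $\mathcal Q_{S,G}$ from $N=\lfloor n^{2-\eta}\rfloor$ symbols. Its output reveals $S$ and $G$. Indeed, $S\times G$ is the set of pairs $(x,y)\in X\times Y$ for which $y$ never immediately follows $x$. In an equivalent mixture, these are the pairs in a common chain with transition probability zero.

Given a graph with a planted clique of size $2m$, split its vertices at random into halves $X$ and $Y$. Assume for now that the clique splits evenly, into $S$ and $G$.

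We first clone each pair $(x,y)$ into $J$ bits, a device used in [4]. Let $p=1/(2J)$ and $\pi=1-(1-p)^J\le1/2$. If $xy$ is a non-edge, then with probability $2\pi$ we draw $J$ independent Bernoulli$(p)$ bits conditioned on not all being zero. In every other case all $J$ bits are zero. The bits on $S\times G$ are then zero, and all other bits are independent Bernoulli$(p)$ variables.

Next we make $3N$ independent proposals. Each draws $r\ge0$ with probability $2^{-r-1}$, and then uniform symbols $x_1,\dots,x_r,y$. It reads an unused bit of $(x_i,y)$ for each $i$, and is accepted if all these bits are 1.

Suppose first that every pair had an unlimited supply of bits. A forbidden block would never be accepted, and any other would be accepted with probability $p^r$. Since $p/2=b$, the accepted blocks would have exactly the law of $\mathcal Q_{S,G}$. Proposals with $r=0$ are always accepted, so at least $N$ blocks are obtained with probability $1-o(1)$.

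The actual supply runs out only in one of two cases.

- Some proposal contains one symbol four times. This has probability at most $3N\,\mathbb E\binom r4\,n^{-3}=3Nn^{-3}$.
- Some pair is used by more than $J/3$ proposals. A proposal uses a given pair with probability at most $\mathbb E r/n^2=n^{-2}$, so this has probability at most $n^2(3N/n^2)^{J/3}=O(1/n)$.

The simulated stream is thus within $o(1)$ of $\mathcal Q_{S,G}$ in total variation. The algorithm recovers the clique with probability $2/3-o(1)$.

Finally, a random split divides the clique evenly with probability at least $1/(2m+1)$, since this is the most likely division. We try $n$ independent splits and check each answer against the graph. With high probability some split is even, and the analysis applies to the first such split. This contradicts the planted clique hypothesis. ∎

## 6 Conclusions and Open Problems

The correlated chains of a regular mixture can be separated from a stream of nearly linear length. Low-degree statistics and statistical queries cannot reach this length when the chains are both numerous and large. Under the planted clique hypothesis, a gap against all polynomial-time algorithms appears already for two chains.

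We have not derived the lower bound for regular mixtures from a standard hardness assumption. Our reduction checks every relevant pair of a block against the graph, which is too costly for sessions of length $k$.

The mixtures in Theorem 2 have a single correlated chain. It would be interesting to prove the same trade-off under the promise that all $k$ chains are correlated, and to extend Theorem 1 to the chain-dependent mixture model of [1].
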